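# An almost quadratic lower bound for nonconvex optimization over a fixed number of nearly spherical ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum reduces the cost of finding an $\varepsilon$-stationary point of an unconstrained function with Lipschitz gradient and Hessian from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-7/4})$ evaluations. We show that this gain can be destroyed by a fixed number of smooth convex constraints. For each $\delta\in(0,1)$ and all small $\varepsilon$, we construct an intersection of $O(\delta^{-2})$ ellipsoids, in dimension polynomial in $1/\varepsilon$, on which every first-order method needs more than $\varepsilon^{-2+\delta}$ evaluations of a quadratic objective to bring the projected gradient residual below $\varepsilon$. The method may be randomized and may know the feasible set. Slater's condition holds uniformly, and the ellipsoids can be taken arbitrarily close to balls. For $m$ exact balls in $\mathbb R^n$, by contrast, $O(m\varepsilon^{-1}\log n)$ evaluations suffice with randomization. The constant in $O(\delta^{-2})$ is very large, and the case of a small number of ellipsoids remains open.

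**AMS classification:** 90C26; 90C30; 90C60

## 1. Introduction

We study the cost of computing approximate stationary points of

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is smooth and possibly nonconvex, and the $g_i$ are smooth and convex. We write $\Omega$ for the feasible set, $\Pi_\Omega$ for the projection onto it and $N_\Omega$ for its normal cone.

The projected gradient method solves (1) to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations, and its spectral variant SPG [2] is a standard choice in practice. Without constraints, this order is optimal when only the gradient is Lipschitz [7]. When the Hessian is also Lipschitz, momentum gives $O(\varepsilon^{-7/4})$ [6, 12], which is again optimal [17, 18].

Several recent methods bring momentum to problem (1). Lapucci et al. [11] combine it with projections and recover the bound $O(\varepsilon^{-2})$. Donnini and Mansueto [9], building on [8], follow a feasible parabola toward the heavy-ball point. They observe that their feasibility hypothesis is automatic when the boundary of $\Omega$ contains no segment. Their method also compares favorably with SPG on sets involving a sphere or an ellipsoid, but not on boxes. This suggests a question: *can the unconstrained acceleration be recovered when there are few constraints and they are curved?*

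The closest negative result is [19]. It proves a lower bound of order $\varepsilon^{-2}$ for deterministic methods, despite higher-order smoothness, on a known set built from simplices. The size of that description grows as $\varepsilon$ decreases, so bounds of the form $C(m)\varepsilon^{-7/4}$ are not excluded.

Here we exclude them. For every $\delta\in(0,1)$, a number of constraints depending only on $\delta$ forces $\varepsilon^{-2+\delta}$ evaluations in high dimension (Theorem 3.1). The result has three features:

1. The objective is quadratic, so higher-order smoothness does not help.
2. The constraints are known, nearly spherical ellipsoids with a uniform Slater point.
3. The method is arbitrary and may be randomized.

The proof adapts several known ideas. Hidden paths in low dimension go back to Vavasis [15]; see also [3, 20]. Sequential discovery of hidden vectors is the mechanism of [7], and Gaussian conditioning for adaptive matrix–vector queries is used as in [14]. We also borrow random Fourier features [13], the correlation pattern of Forrelation [1], the notion of a digital locker [4], and the Feynman–Kitaev encoding of a matrix product in a quadratic form [10]. The new step is to combine them so that a bounded number of Lagrange multipliers evaluates a low-dimensional function stored in the Hessian of $f$.

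Section 2 fixes the model and treats spherical constraints. Section 3 constructs and analyzes the hard problem. Section 4 discusses consequences and limits, and Section 5 concludes. Two auxiliary proofs are in Appendix A.

## 2. Preliminaries

For $x\in\Omega$, let $x^+=\Pi_\Omega[x-\nabla f(x)]$.

**Definition 2.1.** A point $x\in\Omega$ is *$\varepsilon$-stationary* if $\|x^+-x\|\le\varepsilon$.

**Definition 2.2.** A *first-order method* is a possibly randomized procedure that knows $g_1,\dots,g_m$, evaluates $(f,\nabla f)$ at adaptively chosen points of $\mathbb R^n$, and returns a point. Only these evaluations are counted.

**Assumption 1.** The set $\Omega$ is nonempty and lies in the unit ball. The function $f$ is quadratic, with $\|\nabla^2f\|\le1$ and $\|\nabla f(0)\|\le1$.

Under Assumption 1, the optimality condition of the projection gives

$$f(x^+)\le f(x)-\tfrac12\|x^+-x\|^2,\qquad \operatorname{dist}\big(0,\nabla f(x^+)+N_\Omega(x^+)\big)\le2\|x^+-x\|.\tag{2}$$

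Since $f$ varies by at most $3$ on $\Omega$, projected gradient needs at most $6\varepsilon^{-2}+1$ evaluations.

The *size* of a quadratic $h$ is $\max\{|h(0)|,\|\nabla h(0)\|,\|\nabla^2h\|\}$. A complex vector or matrix is *standard Gaussian* if its entries are independent circular Gaussians of variance one. We use three classical facts, where $c>0$ is an absolute constant. See [16] for the first two.

- **(F1)** A standard Gaussian $D\times D$ matrix satisfies $\mathbb P(\|W\|>5\sqrt D)\le4e^{-cD}$ and $\mathbb E\|W\|^2=O(D)$.
- **(F2)** (Hanson–Wright.) Let $X,X'\in\mathbb C^D$ be jointly Gaussian and each standard, and let $R$ be unitary. For $0<h\le1$, the quantity $X'^*RX/D$ is within $h$ of its mean with probability at least $1-4e^{-cDh^2}$.
- **(F3)** (Bernstein.) A trigonometric polynomial $u$ of degree at most $L$ in each of $d$ variables satisfies $|\partial_ju|\le L\sup|u|$. Hence $\sup|u|$ is at most twice the maximum of $|u|$ on a grid of spacing at most $1/(Ld)$.

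### 2.1 Acceleration under Spherical Constraints

The next statement is a short consequence of a result of Carmon and Duchi [5], and serves as a point of comparison. It covers a single ellipsoid, and also intersections of balls and half-spaces. Its proof is in Appendix A.

**Proposition 2.3.** *Let Assumption 1 hold and let $\varepsilon\le1$. Suppose that the $g_i$ are quadratic, that $\{g_1\le0\}$ is an ellipsoid contained in the unit ball, and that every $\nabla^2g_i$ is a nonnegative multiple of $\nabla^2g_1$. Then a first-order method finds an $\varepsilon$-stationary point with probability at least $9/10$ using $O(m\varepsilon^{-1}\log(2n))$ evaluations.*

## 3. A Hard Problem with Ellipsoidal Constraints

An arbitrarily small perturbation of the balls changes the picture.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For each $\delta\in(0,1)$, there are an integer $m\le C\delta^{-2}$ and a number $c_0>0$ such that the following holds for every $\eta>0$ and all sufficiently small $\varepsilon$. There exist a dimension $n\le\varepsilon^{-C}$, strongly convex quadratics $g_1,\dots,g_m$ and a probability distribution on objectives $f$ such that:*

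*(a) Assumption 1 holds, and some point $\bar x$ satisfies $g_i(\bar x)\le-c_0$ for all $i$;*

*(b) each $g_i$ differs by a quadratic of size at most $\eta$ from a function $\|x-o_i\|^2-r_i^2$, with $\|o_i\|\le1$ and $c_0\le r_i\le1$;*

*(c) every first-order method using at most $\varepsilon^{-2+\delta}$ evaluations returns an $\varepsilon$-stationary point with probability at most $1/10$.*

The construction has four steps. We first define a function $\Psi$ of boundedly many variables, whose near-critical points reveal the last entry of a long list of random vectors. We then store the list in Gaussian matrices from which it can only be read in order. Next we approximate $\Psi$ by products of these matrices. Finally, we realize the products with a quadratic objective and ellipsoids.

Fix $K=\lceil2500/\delta\rceil$ and $B=\lfloor\varepsilon^{-2/(K+1218)}\rfloor$, and set

$$P=B^{20},\quad p=B^{21},\quad J=B^{25K},\quad D=J^{14},\quad d=2800K+2,\quad E_k=(300B)^k.$$

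Throughout this section $B$ is large, $o(1)$ refers to $B\to\infty$, and constants in $O(\cdot)$ may depend on $K$. For small $\varepsilon$,

$$\varepsilon\le p^{-29}B^{-K/2},\qquad\varepsilon^{-2+\delta}\le B^K/3.\tag{3}$$

### 3.1 A Low-Dimensional Landscape

The variables are $q=K(2d+1)$ *angles* $\theta_j\in[-\frac12,\frac12]$, divided into $K$ levels. We write $\ell(j)$ for the level of $\theta_j$. Each level has two *registers* $t^0,t^1$ of $d$ angles each. It has one further angle $\theta_j$, which defines its *clock* $s=B(\theta_j+\frac12)\in[0,B]$.

A *password* is a uniform random vector $\xi\in[-\frac12,\frac12]^d$. All passwords are independent. With a password we associate a narrow peak and a wide peak, both with values in $(0,1]$ on the cube:

$$\beta_\xi(t)=\prod_{j=1}^d\cos^{4B}(t_j-\xi_j),\qquad\kappa_\xi(t)=\frac1d\sum_{j=1}^d\cos(t_j-\xi_j).$$

For $|h|\le1$ we have $-\log\cos h\le h\tan h\le2h\sin h$. Therefore

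$$\langle\xi-t,\nabla\beta_\xi\rangle\ge\beta_\xi\log\frac1{\beta_\xi}\ge\beta_\xi(1-\beta_\xi),\qquad\langle\xi-t,\nabla\kappa_\xi\rangle\ge\frac{\log(1/\beta_\xi)}{8Bd}.\tag{4}$$

Fix smooth functions $\alpha,\omega:\mathbb R\to[0,1]$ with $|\alpha'|,|\omega'|\le10$, and write $\alpha_i(s)=\alpha(s-i)$ and $\omega_i(s)=\omega(s-i)$. We require that:

- $\alpha=1$ on $[-\frac13,\frac13]$, $\alpha=0$ outside $[-\frac23,\frac23]$, and $\sum_{i\in\mathbb Z}\alpha_i=1$;
- $\omega=1$ on $[\frac13,\frac23]$ and $\omega=0$ outside $[\frac16,\frac56]$.

We now define functions $\Gamma_k[\gamma,\gamma']$ of the angles of levels at most $k$ and of two parameters $\gamma,\gamma'\in[0,1]$. Let $\Gamma_0[\gamma,\gamma']=\gamma\gamma'$. For $k\ge1$, take new passwords $\xi_1,\dots,\xi_B$ and independent copies $\Gamma_{k-1}^{(0)},\dots,\Gamma_{k-1}^{(B-1)}$ of $\Gamma_{k-1}$. Let $s,t^0,t^1$ be the clock and registers of level $k$. For $i\ge1$, put

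$$\beta_i=\beta_{\xi_i}(t^{\,i\bmod2}),\qquad\kappa_i=\kappa_{\xi_i}(t^{\,i\bmod2}),\qquad\gamma_i=\beta_i.$$

Put also $\beta_0=\kappa_0=1$ and $\gamma_0=\gamma$. Then define

$$\begin{aligned}\Gamma_k[\gamma,\gamma']={}&100E_k\sum_{i=0}^B\alpha_i(s)\big(B+1-s+2(s+1)\beta_i\big)+E_k\,\alpha_B(s)\,\beta_B\,\gamma'\\&+\sum_{i=0}^{B-1}\omega_i(s)\Big(E_k\big(\beta_i+\beta_{i+1}+\beta_{i+1}\kappa_i\big)+\Gamma_{k-1}^{(i)}[\gamma_i,\kappa_{i+1}]\Big).\end{aligned}\tag{5}$$

Under maximization, the clock advances when a register holds the current password and retreats otherwise. The pull $\kappa_{i+1}$ toward the next password acts only once the lower-level copy has reached its own end.

By induction, $0\le\Gamma_k\le E_{k+1}$, and $\Gamma_k$ is nondecreasing in $\gamma$ and $\gamma'$. Set $\Psi=\Gamma_K[1,0]$.

Order the passwords of $\Gamma_k$ recursively: those of $\Gamma_{k-1}^{(0)}$, then $\xi_1$, then those of $\Gamma_{k-1}^{(1)}$, then $\xi_2$, and so on up to $\xi_B$. This lists the passwords of $\Psi$ as $\xi^1,\dots,\xi^T$, where $T=B+\dots+B^K$. Let $\beta^\nu$ be the narrow peak of $\xi^\nu$, evaluated at its register, and let $\beta^0=1$.

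We call $\theta$ *critical* if, for every $j$,

$$\operatorname{dist}\big(\partial_j\Psi(\theta),\,N_{[-1/2,1/2]}(\theta_j)\big)\le E_{\ell(j)}B^{-3}.\tag{6}$$

**Lemma 3.2.** *At a critical point, the register of $\xi^T$ is within distance $B^{-1/2}$ of $\xi^T$.*

*Proof.* We prove the following claim by induction on $k$. Suppose that $\gamma\ge\frac12$ and that (6) holds for $\Gamma_k[\gamma,\gamma']$ at all angles of level at most $k$. Then $\partial\Gamma_k/\partial\gamma'\ge E_k/2$ and, if $k\ge1$, also $\beta_B\ge\frac12$. The case $k=0$ is immediate.

Let $k\ge1$ and $s\in[i,i+1]$, with $0\le i<B$. For $j\in\{i,i+1\}$ with $j\ge1$, the function $\Gamma_k$ depends on $t^{\,j\bmod2}$ only through $\beta_j$ and $\kappa_j$, and it is nondecreasing in both. Testing (6) along the feasible direction $\xi_j-t^{\,j\bmod2}$ and using (4), we get

$$\frac{\partial\Gamma_k}{\partial\beta_j}\,\beta_j(1-\beta_j)+\frac{\partial\Gamma_k}{\partial\kappa_j}\,\frac{\log(1/\beta_j)}{8Bd}\le dE_kB^{-3}.\tag{7}$$

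Call $j$ *low* if $\beta_j\le B^{-2}$ and *high* if $\beta_j\ge1-B^{-2}$. The index $0$ is high. By (7), $j$ is low or high whenever $\partial\Gamma_k/\partial\beta_j\ge E_k$.

*Case 1: $s\in[i+\frac13,i+\frac23]$.* Here $\omega_i=1$, so each of $i$ and $i+1$ is low or high.

- If $i$ is low and $i+1$ is high, then $i\ge1$ and $\partial\Gamma_k/\partial\kappa_i\ge E_k/2$. This contradicts (7).
- If $i$ is high and $i+1$ is low, then $\gamma_i\ge\frac12$. The derivatives of $\Gamma_k$ in the lower-level angles are those of $\Gamma^{(i)}_{k-1}$. By induction, $\partial\Gamma_k/\partial\kappa_{i+1}\ge E_{k-1}/2=E_k/(600B)$. This also contradicts (7).
- If both are low or both are high, then $|\beta_{i+1}-\beta_i|\le B^{-2}$. Differentiating (5) gives $|\partial_s\Gamma_k-100E_k(2\beta_i-1)|\le11E_k$. This contradicts (6), because $s$ is interior.

*Case 2: $s\notin[i+\frac13,i+\frac23]$.* Near $s$, one function $\alpha_j$ is identically one, so $j$ is low or high. Differentiating (5) gives

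$$|\partial_s\Gamma_k-100E_k(2\beta_j-1)|\le40E_k.$$

By (6), either $s=0$ and $j=0$ is low, or $s=B$ and $j=B$ is high. The first alternative is impossible. The second gives $\partial\Gamma_k/\partial\gamma'=E_k\beta_B\ge E_k/2$, which proves the claim.

For $k=K$ we obtain $\beta^T\ge\frac12$. The lemma follows from $\beta_\xi(t)\le e^{-2B\|t-\xi\|^2}$. ∎

We record the structure of $\Psi$. Expand the recursion (5), and write each wide peak as a sum of $d$ cosines. Assign to level $k$ the terms displayed with a factor $E_k$, and assign the terms $\Gamma_0$ to level $1$. This gives

$$\Psi=\sum_{k=1}^KE_k\psi_k,\qquad\psi_k=\sum_{\tau\in\mathcal T_k}a_\tau\operatorname{Re}(c_\tau\chi_\tau)\,\beta^{\nu(\tau)},\tag{8}$$

with $O(T)$ terms in total and the following properties.

- **(S1)** Each $\chi_\tau$ is $1$ or some $e^{\mathrm i\theta_j}$. Each $c_\tau$ is a complex number of modulus one, determined by $\xi^1,\dots,\xi^{\nu(\tau)+1}$. Indeed, each wide peak is multiplied either by the narrow peak of the preceding password in the list or by that of a later one. The objects $a_\tau,\chi_\tau,\nu(\tau)$ do not depend on the passwords.
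- **(S2)** The terms of $\psi_k$ involve only angles of level at least $k$.
- **(S3)** The weights $a_\tau$ are smooth nonnegative functions of the clock angles. They are supported in $[-1,1]$ in each of their angles, and we extend them $2\pi$-periodically. At any point only $O(1)$ of them are nonzero, and their derivatives of order $r=0,1,2$ are $O(B^{1+r})$.

### 3.2 Hiding the Passwords in Gaussian Matrices

Given frequencies $\varphi_1,\dots,\varphi_D\in\{-B,\dots,B\}^d$, define

$$U(t)=\operatorname{diag}\big(e^{\mathrm i\langle\varphi_a,t\rangle}\big),\qquad\zeta(t)=U(t)\mathbf 1/\sqrt D,\qquad R(t)=U(t)\,\mathcal F\,U(t),$$

where $\mathcal F$ is the unitary Fourier matrix of order $D$.

A *locker* with key $\xi$ and content $c$, where $|c|=1$, is a pair of $D\times D$ matrices

$$W,\qquad W'=\mathcal CW+(I-\mathcal C\mathcal C^*)^{1/2}\tilde W,\qquad\text{where}\quad\mathcal CX=\tfrac{\bar c}{2}R(\xi)\,X\,\zeta(\xi)\zeta(\xi)^*.$$

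Here $W$ and $\tilde W$ are independent standard Gaussian matrices. The operator $\mathcal C$ acts on matrices with the Frobenius inner product and has norm $\frac12$. The matrix $W'$ is again standard Gaussian. An *empty* locker is a pair of independent standard Gaussian matrices. The *reading* of a locker at $t$ is

$$\rho(t)=\tfrac2D\,\zeta(t)^*W'^*R(t)\,W\zeta(t).$$

**Lemma 3.3.** *The frequencies can be chosen so that:*

*(i) $\varphi_a+\varphi_b=\varphi_{a'}+\varphi_{b'}$ holds only if $\{a,b\}=\{a',b'\}$;*

*(ii) for any key and content, with probability at least $1-e^{-B}$, we have $\|W\|,\|W'\|\le5\sqrt D$, and both $\rho-c\beta_\xi$ and its gradient are bounded everywhere by $B^{-10}$.*

The proof is in Appendix A. We fix such frequencies. To each term $\tau$ with $\nu(\tau)\ge1$ we attach a locker with key $\xi^{\nu(\tau)}$ and content $c_\tau$. Given the passwords, the lockers are independent.

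In one *round*, a procedure submits at most $2P^K$ vectors to each locker and receives their products with $W,W^*,W',W'^*$.

**Proposition 3.4.** *Suppose that a possibly randomized procedure is given $\xi^1$, performs at most $T-2$ rounds, and outputs $t\in\mathbb R^d$. Then $\mathbb P(\|t-\xi^T\|\le B^{-1/2})=o(1)$.*

*Proof.* We may fix the internal randomness of the procedure.

*Step 1: a likelihood ratio.* For one locker, let $V$ be the span of the vectors submitted during at most $T$ rounds, so that $\dim V\le J$. Let $P_V$ be the projection onto $V$. Define the orthogonal projection $\mathcal PX=X-(I-P_V)X(I-P_V)$ on matrices. The answers are equivalent to $\hat W=\mathcal PW$ and $\hat W'=\mathcal PW'$.

Suppose that some lockers are empty. Conditionally on the answers, their unobserved parts remain independent standard Gaussians on the range of $I-\mathcal P$. This follows by induction on the rounds, because each submission is determined by earlier answers. Hence filling these lockers multiplies the law of the answers by a product of marginal likelihood ratios, each computed as if $V$ were fixed.

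Put $\mathcal M=\mathcal P\mathcal C\mathcal P$ and $Z=\hat W'-\mathcal M\hat W$. The ratio for one locker is

$$\Lambda=\det(I-\mathcal M\mathcal M^*)^{-1}\exp\big(\|\hat W'\|_F^2-\langle Z,(I-\mathcal M\mathcal M^*)^{-1}Z\rangle\big).$$

The determinant is at most one, and $(I-\mathcal M\mathcal M^*)^{-1}\preceq I+\frac43\mathcal M\mathcal M^*$. Thus

$$-\log\Lambda\le2|\langle\hat W',\mathcal M\hat W\rangle|+2\|\mathcal M\hat W\|_F^2+3\|\mathcal M^*\hat W'\|_F^2.$$

Let $Y=V+WV+W'V$, a space that contains the ranges of $\hat W$ and $\hat W'$. With $\zeta=\zeta(\xi)$ and $R=R(\xi)$, put

$$\mathsf a=\|\hat W\zeta\|^2+\|\hat W'\zeta\|^2,\qquad\mathsf b=\|P_V\zeta\|^2+\|P_YRP_Y\|_F^2.$$

Then $|\langle\hat W',\mathcal M\hat W\rangle|=\frac12|(\hat W'\zeta)^*R\hat W\zeta|\le\frac14\mathsf a\sqrt{\mathsf b}$. Moreover, $\|\mathcal P(h\zeta^*)\|_F^2\le\|h\|^2\|P_V\zeta\|^2+\|P_Vh\|^2$ for every vector $h$. Applying this to $h=R\hat W\zeta$ and to $h=R^*\hat W'\zeta$, we conclude that

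$$-\log\Lambda\le\mathsf a\,(\sqrt{\mathsf b}+\mathsf b).$$

Call the locker *exposed* if $\mathsf a>J^3$ or $\mathsf b>J^{-10}$. A locker that is not exposed has $\Lambda\ge1-2J^{-2}$.

*Step 2: an independent key is rarely exposed.* Suppose that $\xi$ is independent of $(V,W,W')$. Its density with respect to the uniform law on the torus is at most $(2\pi)^d=O(1)$. Under the uniform law, Lemma 3.3(i) and $|\mathcal F_{ab}|^2=1/D$ give

$$\mathbb E\,\zeta\zeta^*=I/D,\qquad\mathbb E\,|v^*Rv'|^2\le2/D\quad\text{for unit vectors }v,v'.$$

We have $\|\hat W\|_F^2\le2J\|W\|^2$ and $\dim Y\le3J$. By (F1), it follows that $\mathbb E\,\mathsf a=O(J)$ and $\mathbb E\,\mathsf b=O(J^2/D)$. By Markov's inequality, the locker is exposed with probability $O(J^{-2})$.

*Step 3: induction along the list.* Let *group $\nu$* consist of the lockers with key $\xi^\nu$. Let $\mathbb P_\nu$ be the experiment in which groups $1,\dots,\nu$ are genuine and the others are empty. By (S1), under $\mathbb P_\nu$ the passwords $\xi^{\nu+2},\dots,\xi^T$ are independent of all matrices and all answers.

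Let $\mathcal Z_\nu$ consist of all passwords, all matrices outside group $\nu$, and the answers of the first $\nu-1$ rounds. Let $\Delta_\nu$ be the total variation distance between the laws of $\mathcal Z_\nu$ under $\mathbb P_\nu$ and under $\mathbb P_{\nu-1}$. Clearly $\Delta_1=0$.

For $\nu\ge2$, let $\mathcal B_\nu$ be the event that some locker of group $\nu$ is exposed after $\nu-1$ rounds. Condition on the passwords and on the matrices outside group $\nu$. Step 1 gives

$$\Delta_\nu=\mathbb E_{\nu-1}\Big(1-\prod\Lambda\Big)_+\le\mathbb P_{\nu-1}(\mathcal B_\nu)+O(TJ^{-2}).$$

The submissions of the first $\nu-1$ rounds depend only on $\xi^1$ and on the answers of the first $\nu-2$ rounds. Hence $\mathcal B_\nu$ is determined by $\mathcal Z_{\nu-1}$. By Step 2,

$$\mathbb P_{\nu-1}(\mathcal B_\nu)\le\Delta_{\nu-1}+\mathbb P_{\nu-2}(\mathcal B_\nu)\le\Delta_{\nu-1}+O(TJ^{-2}).$$

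Therefore $\Delta_\nu=O(T^2J^{-2})=o(1)$ for all $\nu\le T$.

The pair $(t,\xi^T)$ is determined by $\mathcal Z_T$, and also by $\mathcal Z_{T-1}$. Its laws under $\mathbb P_T$ and $\mathbb P_{T-2}$ are thus at distance $o(1)$. Under $\mathbb P_{T-2}$, the password $\xi^T$ is independent of $t$, and the event in the statement has probability $O(B^{-d/2})$. ∎

### 3.3 Writing the Landscape as a Matrix Product

A *rotation* is a matrix

$$\exp(\mathrm i\theta_jS)=I-S^2+\cos\theta_j\,S^2+\mathrm i\sin\theta_j\,S,$$

where $S$ is diagonal with entries in $\{0,\pm1\}$. A *program* is a $1\times1$ product $G_L\cdots G_1$ of complex matrices, each of which is either a rotation or constant in $\theta$.

**Lemma 3.5.** *There are programs $\Phi_1,\dots,\Phi_K$, each with fewer than $p$ factors, such that:*

*(i) the dimensions and positions of all factors, and the rotations themselves, are not random, and $\Phi_k$ involves only angles of level at least $k$;*

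*(ii) given $\xi^1$, one round suffices to multiply a vector by each constant factor, or by each of their adjoints;*

*(iii) with probability $1-o(1)$, all factors have norm at most one and $\|50B^2\,\nabla\operatorname{Re}\Phi_k-\nabla\psi_k\|=O(B^{-7})$ on the cube of angles, for every $k$.*

*Proof.* Let $\vartheta$ collect the $K'=K-k+1$ clock angles of level at least $k$. Define the unit vector

$$\mathbf v(\vartheta)=P^{-K'/2}\big(e^{\mathrm i\langle\varphi,\vartheta\rangle}\big)_{\varphi\in\{0,\dots,P-1\}^{K'}}.$$

For $\tau\in\mathcal T_k$, let $A_\tau=P^{K'}\int a_\tau\,\mathbf v\mathbf v^*$, with the integral taken over the torus with normalized measure. Then $A_\tau\succeq0$, and $\sum_\tau A_\tau\preceq B^2I$ by (S3).

The function $\tilde a_\tau=\mathbf v^*A_\tau\mathbf v$ is the Fejér mean of $a_\tau$. The first absolute moment of the Fejér kernel is $O(P^{-1/2})$, so (S3) gives

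$$\sum_\tau|\tilde a_\tau-a_\tau|=O(B^{-8}),\qquad\sum_\tau\|\nabla\tilde a_\tau-\nabla a_\tau\|=O(B^{-7}).\tag{9}$$

The map $\mathcal Av=B^{-1}\big(A_\tau^{1/2}v\otimes\zeta(0)\big)_{\tau}$ is a contraction. For $\nu(\tau)\ge1$, let $t$ be the register of $\xi^{\nu(\tau)}$ and put

$$H_\tau=\chi_\tau\,U(t)^*\,\frac{W_\tau'^*}{5\sqrt D}\,U(t)\,\mathcal F\,U(t)\,\frac{W_\tau}{5\sqrt D}\,U(t).$$

For $\nu(\tau)=0$, put $H_\tau=\chi_\tau c_\tau I/50$ and $\rho_\tau=c_\tau$, treating the missing factors as identities. Define

$$\Phi_k=\mathbf v^*\mathcal A^*\operatorname{diag}_\tau(I\otimes H_\tau)\,\mathcal A\,\mathbf v=\frac1{50B^2}\sum_{\tau\in\mathcal T_k}\tilde a_\tau\chi_\tau\rho_\tau.$$

A diagonal matrix of exponentials with integer frequencies bounded by $P$ is a product of $P$ rotations per angle. Hence $\Phi_k$ is a program with $O(P)$ factors. Property (i) follows from (S1) and (S2).

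A locker enters only through $I\otimes W_\tau$ and $I\otimes W_\tau'^*$, where $I$ has order at most $P^K$. The contents with $\nu(\tau)=0$ depend only on $\xi^1$. This gives (ii).

Finally, Lemma 3.3(ii) holds for all $O(T)$ lockers with probability $1-o(1)$. On this event, (iii) follows from (8), (9), (S3) and $\|\nabla\beta^\nu\|=O(B)$. ∎

We denote the event in (iii) by $\mathcal G$.

### 3.4 The Objective and the Constraints

For the program $\Phi_k=G_L\cdots G_1$, introduce a variable $z_k=(z_{k,0},\dots,z_{k,L})$. Its blocks have the dimensions of the partial products, so $z_{k,0}$ and $z_{k,L}$ are scalars. We regard $z_k$ as a real vector. Define

$$\mathcal L_k(\theta)z_k=\big(z_{k,0},\ z_{k,1}-G_1z_{k,0},\ \dots,\ z_{k,L}-G_Lz_{k,L-1}\big).$$

Let $\mathbf b=(1,0,\dots,0)$ and $\mathbf c=(0,\dots,0,1)$. Then $\langle\mathbf c,\mathcal L_k^{-1}\mathbf b\rangle=\operatorname{Re}\Phi_k$. On $\mathcal G$, we have $\|\mathcal L_k\|\le2$, $\|\mathcal L_k^{-1}\|\le p$ and $\|\partial_j\mathcal L_k\|\le1$.

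A rotation is unitary and is affine in $u_j=(\cos\theta_j,\sin\theta_j)$. Expanding the squares therefore gives

$$\tfrac12\|\mathcal L_k(\theta)z_k-\mathbf b\|^2-p^{-4}\langle\mathbf c,z_k\rangle=Q_k(z_k)+\sum_{j:\,\ell(j)\ge k}\langle u_j,D_{jk}(z_k)\rangle.\tag{10}$$

Here $Q_k$ is a quadratic, of size $O(1)$ on $\mathcal G$. Each $D_{jk}$ is a pair of quadratic forms of size $O(1)$. *The $D_{jk}$ depend only on the rotations, so they are not random.*

We now let $u_j\in\mathbb R^2$ be free variables and add variables $y_j\in\mathbb R^2$. Both are assigned level $\ell(j)$, while $z_k$ is assigned level $k$. Put

$$F=\sum_kE_kQ_k(z_k)+\sum_jE_{\ell(j)}\langle u_j,y_j\rangle,\qquad Y_j=\sum_{k\le\ell(j)}\frac{E_k}{E_{\ell(j)}}D_{jk}(z_k).$$

Consider the following $M=8q+K$ quadratics, where superscripts denote components:

$$\begin{gathered}\pm10E_{\ell(j)}\big(y_j^{(a)}-Y_j^{(a)}\big)\quad(a=1,2),\qquad pE_k\big(\|z_k\|^2-p^6\big),\qquad E_{\ell(j)}\big(\|y_j\|^2-p^{14}\big),\\\pm p^8E_{\ell(j)}\big(\|u_j\|^2-1\big),\qquad p^9E_{\ell(j)}\big(\cos\tfrac12-u_j^{(1)}\big).\end{gathered}\tag{11}$$

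Their positive parts will act as exact penalties.

Multiply each variable of level $k$ by $p^{-8}(E_k/E_K)^{1/2}$, and collect the results in a vector $v$. Multiply $F$ and the functions (11) by $p^{-25}/E_K$, and call the results $F_0(v)$ and $h_1(v),\dots,h_M(v)$. In $F$ and in (11), a variable of level $k$ always appears with the factor $E_k$. Consequently the $h_i$ have size $O(1/p)$, and so does $F_0$ on $\mathcal G$.

Finally, let $x=(v,w)$ with $w\in\mathbb R^M$, and let $r=1/(4M)$. The feasible set is defined by the $m=2M+1$ constraints

$$\|x\|^2\le r^2,\qquad\|x\|^2-2w_i\le0,\qquad\|x\|^2-2w_i+h_i(v)\le0\qquad(i=1,\dots,M),\tag{12}$$

and the objective is

$$f(x)=\frac1{3M}\Big(F_0(v)-\sum_{i=1}^M\big(\|x\|^2-2w_i\big)\Big).\tag{13}$$

The constraints are not random. They are equations of balls, perturbed by quadratics of size $O(1/p)$. At $v=0$, $w=\frac r{2M}\mathbf 1$, all of them hold with a margin depending only on $K$. On $\mathcal G$, Assumption 1 holds.

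### 3.5 Complexity Analysis

We first show that approximate stationary points of (12)–(13) correspond to critical points of $\Psi$.

**Proposition 3.6.** *Suppose that $\mathcal G$ holds, $x\in\Omega$, and $\operatorname{dist}(0,\nabla f(x)+N_\Omega(x))\le2\varepsilon$. Then $u_j=(\cos\theta_j,\sin\theta_j)$ for all $j$, where $\theta$ is critical.*

*Proof.* We identify the multipliers, show that the penalties are exact, and then eliminate the $z_k$.

*Step 1: the multipliers of (12).* By Slater's condition, there are multipliers $\pi_0,\pi_i',\pi_i''\ge0$ for the three types of constraints in (12), satisfying complementarity, such that the Lagrangian of $3Mf$ has gradient $O(\varepsilon)$. Put $\pi_i=\pi_i'+\pi_i''$ and $\sigma=\pi_0+\sum_i(\pi_i-1)$. Then

$$\pi_i=1+\sigma w_i+O(\varepsilon),\qquad\nabla F_0+\sum_i\pi_i''\nabla h_i+2\sigma v=O(\varepsilon).\tag{14}$$

Summing the first relation over $i$ gives $\sigma(1-\sum_iw_i)=\pi_0+O(\varepsilon)$. Feasibility gives $w_i\ge0$ and $\sum_iw_i\le\frac14$. Hence $\sigma\ge-O(\varepsilon)$, and $\sigma=O(\varepsilon)$ if $\pi_0=0$. In particular $\pi_i\ge\frac12$, so $2w_i=\|x\|^2+\max\{h_i,0\}$.

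If $\pi_0>0$, then $\|x\|=r$ and $w_i\le r^2$, so $\|v\|\ge r/2$. In that case (14) yields $|\sigma|=O((1+|\sigma|)/p)$, and thus $\sigma=o(1)$. In all cases $\pi_i\le2$, and

$$0\le\pi_i''\le2,\qquad\pi_i''=0\ \text{ if }h_i<0,\qquad\pi_i''\ge\tfrac12\ \text{ if }h_i>0.\tag{15}$$

Absorbing an error $O(\varepsilon)$, we may assume in the second relation of (14) that $\sigma\ge0$, with $\sigma=0$ unless $\|v\|\ge r/2$.

Return to the unscaled variables, and divide the equation for each variable of level $k$ by $E_k$. By (3), the errors become $O(\varepsilon p^{17}E_K^{1/2})=O(p^{-12})$. Writing $\approx$ for equality up to $p^{-11}$ in norm, we obtain

$$\nabla Q_k(z_k)-\sum_{j,a}\lambda_j^{(a)}\nabla D^{(a)}_{jk}(z_k)+2(\mu_k^z+\sigma')z_k\approx0,\tag{16}$$

$$u_j+\lambda_j+2(\mu_j^y+\sigma')y_j\approx0,\tag{17}$$

$$y_j+2(\mu_j^u+\sigma')u_j-\mu_j\,(1,0)\approx0.\tag{18}$$

Here $\sigma'$ is a positive multiple of $\sigma$. By (11) and (15), the other coefficients satisfy the following.

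- $|\lambda_j^{(a)}|\le20$. If $y_j^{(a)}\ne Y_j^{(a)}$, then $|\lambda_j^{(a)}|\ge5$, with the sign of $y_j^{(a)}-Y_j^{(a)}$.
- $\mu_k^z\ge0$. It vanishes if $\|z_k\|<p^3$, and is at least $p/2$ if $\|z_k\|>p^3$.
- $\mu_j^y\ge0$. It vanishes if $\|y_j\|<p^7$, and is at least $\frac12$ if $\|y_j\|>p^7$.
- $|\mu_j^u|\le2p^8$. If $\|u_j\|\ne1$, then $|\mu_j^u|\ge p^8/2$, with the sign of $\|u_j\|-1$.
- $0\le\mu_j\le2p^9$. It vanishes if $u_j^{(1)}>\cos\frac12$, and is at least $p^9/2$ if $u_j^{(1)}<\cos\frac12$.

*Step 2: the outer ball is inactive.* If $\|z_k\|>p^3$, then (16) gives $p\|z_k\|=O(1+\|z_k\|)$, which is impossible. Hence $\|z_k\|\le p^3$ and $Y_j=O(p^6)$.

By (17), $\|y_j\|\le\max\{p^7,\|u_j\|+30\}$. If $\|u_j\|>1$, then (18) gives $p^8\|u_j\|\le\|y_j\|+2p^9+1$. It follows that $\|u_j\|\le3p$ and $\|y_j\|\le p^7$. Therefore $\|v\|=O(1/p)<r/2$, and so $\sigma'=0$.

*Step 3: each $u_j$ lies on the arc.* We use (18) to exclude three possibilities in turn.

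- Suppose $u_j^{(1)}<\cos\frac12$. We have $\mu_j^uu_j^{(1)}\le2p^8$, because $\mu_j^u>0$ when $u_j^{(1)}<-1$. So the first component of (18) is at most $p^7+4p^8-p^9/2$, a contradiction.
- Suppose $\|u_j\|<1$. The first component is then at most $p^7-p^8\cos\frac12$, a contradiction.
- Suppose $\|u_j\|>1$. The second component gives $|u_j^{(2)}|\le2/p$, so $u_j^{(1)}>\cos\frac12$ and $\mu_j=0$. The first component is then at least $p^8\cos\frac12-p^7$, a contradiction.

Thus $u_j=(\cos\theta_j,\sin\theta_j)$ with $|\theta_j|\le\frac12$.

*Step 4: $y_j=Y_j$.* If $|y_j^{(a)}|>|Y_j^{(a)}|$, then $\lambda_j^{(a)}$ has the sign of $y_j^{(a)}$ and modulus at least $5$. This contradicts (17). So $\|y_j\|\le\|Y_j\|<p^7$ and $\mu_j^y=0$. Now (17) reads $\lambda_j\approx-u_j$. In particular $|\lambda_j^{(a)}|<5$, which forces $y_j=Y_j$.

*Step 5: eliminating $z_k$.* Write $\mathcal L=\mathcal L_k(\theta)$. By (10) and Step 4, equation (16) becomes

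$$\mathcal L^\top(\mathcal Lz_k-\mathbf b)+2\mu_k^zz_k=p^{-4}\mathbf c+O(p^{-8}).$$

Since $\mathcal L^\top\mathcal L\succeq p^{-2}I$, we get $\|z_k\|=O(p^2)$, and hence $\mu_k^z=0$. Consequently,

$$\mathcal Lz_k-\mathbf b=p^{-4}\mathcal L^{-\top}\mathbf c+O(p^{-7}),\qquad z_k=\mathcal L^{-1}\mathbf b+O(p^{-2}).$$

Let $u_j^\perp=(-\sin\theta_j,\cos\theta_j)$. Differentiating (10) in $\theta_j$ with $z_k$ fixed gives

$$\langle u_j^\perp,D_{jk}(z_k)\rangle=\langle\mathcal Lz_k-\mathbf b,(\partial_j\mathcal L)z_k\rangle=-p^{-4}\partial_j\operatorname{Re}\Phi_k+O(p^{-5}).$$

The inner product of (18) with $u_j^\perp$ gives $\langle u_j^\perp,Y_j\rangle+\mu_j\sin\theta_j\approx0$. Therefore

$$\sum_{k\le\ell(j)}\frac{E_k}{E_{\ell(j)}}\,\partial_j\operatorname{Re}\Phi_k=p^4\mu_j\sin\theta_j+O(1/p).$$

The number $\mu_j\sin\theta_j$ lies in $N_{[-1/2,1/2]}(\theta_j)$. Multiplying by $50B^2$ and using Lemma 3.5(iii) and (S2), we find that $\partial_j\Psi/E_{\ell(j)}$ is within $O(B^{-7})$ of this cone. This implies (6). ∎

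*Proof of Theorem 3.1.* Take the constraints (12), and the law of the objective (13) conditioned on $\mathcal G$. Properties (a) and (b) were checked in Section 3.4. The number of constraints is $m=16q+2K+1\le9\cdot10^4K^2$. The dimension is $O(pTP^KD)$, which is at most $B^{400K}\le\varepsilon^{-800}$.

Consider a first-order method that uses at most $\varepsilon^{-2+\delta}$ evaluations, and run it first on the unconditioned objective. The random part of $f$ is a weighted sum of terms $\frac12\|z_{k,l}-G_lz_{k,l-1}\|^2$, where $G_l$ is a constant factor. By Lemma 3.5(ii), one evaluation of $(f,\nabla f)$ can be simulated with two rounds, given $\xi^1$.

If the output $x$ is feasible, compute $x^+$ with one more evaluation. From the blocks $u_j$ of $x^+$, read off the angles $t$ of the register of $\xi^T$. Set $t=0$ if this is not possible. By (3), the whole procedure uses at most $2(B^K/3+1)\le T-2$ rounds.

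Suppose that $\mathcal G$ holds and that $x$ is $\varepsilon$-stationary. Then (2), Proposition 3.6 and Lemma 3.2 give $\|t-\xi^T\|\le B^{-1/2}$. By Proposition 3.4, this has probability $o(1)$, uniformly over all methods. Since $\mathbb P(\mathcal G)=1-o(1)$, property (c) follows. ∎

## 4. Consequences for Momentum Methods in Constrained Optimization

**Corollary 4.1.** *For each $\alpha<2$, there is an $m$ for which no first-order method finds an $\varepsilon$-stationary point of (1), with probability at least $1/2$, in $O(\varepsilon^{-\alpha}\operatorname{polylog}(n/\varepsilon))$ evaluations. This remains true if the hidden constant may depend on $m$, on bounds for the derivatives of all orders of $f$ and $g_i$ on the unit ball, on the strong convexity moduli of the $g_i$, and on the Slater margin.*

*Proof.* Apply Theorem 3.1 with $\delta<\min\{1,2-\alpha\}$ and $\eta=1$. All the listed quantities are controlled independently of $\varepsilon$, and $\log n=O(\log(1/\varepsilon))$. ∎

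The curve search method of [9] is a first-order method in the sense of Definition 2.2, with any of its non-monotone, spectral or adaptive-momentum options. So are SPG and the methods of [11]. The boundary of the set (12) contains no segment, so this set is of the kind singled out as favorable in [9]. Even there, no choice of directions, curves or parameters gives a worst-case exponent below $2$ that is valid for every fixed $m$.

**Remark 1.** The result has the following limits.

- Our estimates give $C$ of order $10^{12}$. They say nothing about two or three ellipsoids.
- For a given $m$, the exponent is only located between $2-O(m^{-1/2})$ and $2$.
- The constraints in (12) come in nearly coincident pairs. Slater's condition is uniform, but the active gradients are not uniformly linearly independent.
- The proof uses the residual of Definition 2.1 and the normal-cone residual in (2). It does not apply to KKT conditions in which complementarity is relaxed by $\varepsilon$.

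## 5. Conclusions

We have shown that a fixed number of smooth convex constraints can remove almost all of the worst-case benefit of momentum in high-dimensional nonconvex optimization. For quadratic objectives, $m$ balls allow $O(m\varepsilon^{-1}\log n)$ evaluations with randomization. For large $m$, arbitrarily nearby ellipsoids can require $\varepsilon^{-2+O(1/\sqrt m)}$ evaluations, so projected gradient is nearly optimal on that class.

It remains open how few ellipsoids suffice to exceed the exponent $7/4$, and whether some finite number of them forces the exponent $2$ exactly.

## Appendix A. Supplementary Proofs

### Proof of Proposition 2.3

We use the following result from [5]. Let $h(z)=\frac12z^\top Az+b^\top z$ on $\mathbb R^n$, and let $v$ be uniform on the unit sphere. Put $\mathcal K_t=\operatorname{span}\{A^jb,A^jv:0\le j<t\}$. With probability at least $9/10$, the minimum of $h$ over $\{z\in\mathcal K_t:\|z\|\le R\}$ exceeds its minimum over $\{\|z\|\le R\}$ by $O(\|A\|R^2\log^2(2n)/t^2)$.

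Make an affine substitution, with linear part of norm at most one, that turns $\{g_1\le0\}$ into the unit ball. The objective then has a Hessian $A$ with $\|A\|\le1$. Each constraint takes the form $\alpha_i\|x\|^2+a_i^\top x+b_i\le0$.

Let $E$ be the span of the $a_i$ and $\nabla f(0)$. Let $N=E^\perp$, and let $A_N$ be the compression of $A$ to $N$. Draw $v$ uniformly from the unit sphere of $N$; the case $N=\{0\}$ is trivial. With $O(mt)$ evaluations, the method learns $f$ on the subspace

$$X=E+\operatorname{span}\{A_N^jP_NAe,\ A_N^jv:\ e\in E,\ 0\le j<t\}.$$

It returns a minimizer of $f$ over $\Omega\cap X$.

Let $y+z$, with $y\in E$ and $z\in N$, be a global minimizer of $f$ over $\Omega$. Every point $y+z'$ with $z'\in N$ and $\|z'\|=\|z\|$ is feasible. On this sphere, $f(y+z')$ differs by a constant from

$$h(z')=\tfrac12z'^\top(A_N-2I)z'+\langle P_NAy,z'\rangle.$$

The function $h$ is strictly concave. Its minima over the ball $\|z'\|\le\|z\|$ and over the section of that ball by $\mathcal K_t\subseteq X$ are therefore both attained on the sphere. By the cited result, the output is within $O(\log^2(2n)/t^2)$ of the optimal value with probability at least $9/10$.

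For a suitable $t=O(\varepsilon^{-1}\log(2n))$, this gap is at most $\varepsilon^2/2$. By the first inequality in (2), the output is then $\varepsilon$-stationary. ∎

### Proof of Lemma 3.3

Draw all coordinates of all $\varphi_a$ independently, each as a sum of $B$ random signs. Every value of $\varphi_a$ then has probability at most $B^{-d/2}$. In a relation excluded by (i), some $\varphi_a$ has a nonzero coefficient. Conditioning on the other frequencies and taking a union bound, we see that (i) fails with probability at most $D^4B^{-d/2}=1/B$.

Let $\hat k(t)=D^{-1}\operatorname{tr}U(t)$. Its mean is $k(t)=\prod_j\cos^Bt_j$. Apply Hoeffding's inequality at the $O(B^d)$ points of a grid as in (F3). This gives $\sup|\hat k-k|=O(D^{-1/4})$ with probability $1-o(1)$. Fix frequencies that satisfy this bound and (i).

Write $\hat k$ for $\hat k(t-\xi)$. Since $|\mathcal F_{ab}|^2=1/D$, we have

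$$\zeta(\xi)^*\zeta(t)=\hat k,\qquad D^{-1}\operatorname{tr}\big(R(\xi)^*R(t)\big)=\hat k^2.$$

Using $\mathbb E[W'\mid W]=\mathcal CW$ and $\mathbb E[W^*XW]=(\operatorname{tr}X)I$, we obtain

$$\mathbb E\rho(t)=c\,|\hat k|^2\hat k^2=c\,\beta_\xi(t)+O(D^{-1/4}).$$

The vectors $W\zeta(t)$ and $W'\zeta(t)$ are jointly Gaussian and each is standard. By (F2), with probability at least $1-O(B^de^{-c\sqrt D})$, we have $|\rho-\mathbb E\rho|\le2D^{-1/4}$ at all points of a grid of spacing at most $1/(4Bd)$.

The function $\rho-c\beta_\xi$ is a trigonometric polynomial of degree at most $4B$ in each variable. By (F3), on this event it is $O(D^{-1/4})$ everywhere, and its gradient is $O(BD^{-1/4})$. Both bounds are below $B^{-10}$. The bounds on $\|W\|$ and $\|W'\|$ follow from (F1), and the total failure probability is at most $e^{-B}$. ∎
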